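\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{tikz}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{A Short Proof of the Optimal Reactive and Proactive VoD Schemes with Client Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicast and client caching both reduce the cost of video-on-demand (VoD) services. Feng, Chen and Liu determined how best to combine them when videos have equal length and bitrate and are watched in full, all clients cache the same data, and no coding is used. In a reactive system with Poisson requests, latest-deadline multicast with a water-filling cache minimizes the average bandwidth. In a proactive system, greedy equal bandwidth broadcasting minimizes the waiting time in the limit of many subchannels, and a one-dimensional search finds the best division of cache and bandwidth. This paper gives a short, self-contained proof of both results. We take the waiting times, instead of the bandwidths, as the unknowns. The proactive cache problem then becomes the reactive one, a single threshold inequality solves both, and an exchange between two videos gives the remaining structure. The knapsack problem and the four convex programs of the original proof are not needed. We also correct the treatment of the two ends of the search interval.
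\end{abstract}

\section{Introduction}
Much of the load on a VoD server consists of repeated requests for a few popular titles. These requests arrive at different times, but they can still share transmissions, because a client can record a later part of a video while it plays an earlier one.

The opening of a video is the hardest part to share, since it is needed almost as soon as it is requested. It is therefore natural to store openings in the clients' caches in advance. One must then decide how to divide the cache among the videos and how to deliver the rest. Feng, Chen and Liu \cite{FCL} solved this joint problem. The purpose of this paper is to prove their solution more simply.

\subsection{Related Work}
Delivery schemes are called reactive if they respond to requests, and proactive if they follow a fixed broadcast schedule.

On the reactive side, Eager, Vernon and Zahorjan \cite{EVZ} found the minimum bandwidth without caching. They treat each small portion of a video separately and send it as late as possible. Tan, Eager and Vernon \cite{TEV} studied clients who watch only intervals. We use the same portion-by-portion accounting, and justify it by the classical greedy argument for piercing intervals, usually attributed to Gallai.

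On the proactive side, greedy equal bandwidth broadcasting (GEBB) and the matching logarithmic bound are found in \cite{HNB,Hu}. Evans and Kirkpatrick \cite{EK} proved tight bounds that also cover limited receiver bandwidth. P\^aris, Long and Mantey \cite{PLM} removed the waiting time by preloading prefixes. Our single-video argument is the standard one from this line of work, as adapted to caches in \cite{FCL}.

The division of a proxy cache among prefixes was studied in \cite{GST,WSAT}. Closest to our allocation step is the work of Maggi \emph{et al.} \cite[Theorem~1]{MGPL}, who showed for unicast delivery that a cache should hold the portions whose request rate exceeds a threshold. This is an instance of the bathtub principle \cite[Theorem~1.14]{LL}, and so is our Lemma~\ref{lem:threshold}. For the joint cache-bandwidth result, the only earlier proof we know is that of \cite{FCL}.

\subsection{Motivation and Contributions}
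The main theorem of \cite{FCL} has a reactive half (Proposition~1 and Lemma~2 there) and a proactive half (Propositions~3 and~4 and Lemma~5 there). The halves are proved separately, by way of five auxiliary optimization problems. This raises two questions. \emph{Q1: Is there one allocation rule behind both halves? Q2: Why does at most one delayed video receive any cache in the proactive optimum?} We answer them in the model of \cite{FCL}, recalled in Sec.~\ref{sec:model}.

\begin{itemize}
\item \textbf{One allocation rule for both systems:} When videos are watched in full, position $x$ of video $i$ costs bandwidth $1/(x+a_i)$. Here $a_i$ is the mean time between requests in the reactive system, and the waiting time in the proactive system. Caching the most expensive positions gives water-filling in both cases. The reactive half follows at once (Propositions~\ref{prop:mp} and~\ref{prop:reactive}).
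\item \textbf{A direct proof of the proactive structure:} With waiting times as unknowns, the objective is linear and the bandwidth constraint compares two products. If two delayed videos both held cache, an exchange would decrease one product and leave the other fixed. This gives the proactive half (Propositions~\ref{prop:gebb}--\ref{prop:search}). The change of unknowns and the exchange are the new steps of this paper.
\item \textbf{Other access patterns:} The allocation rules of \cite{FCL} for random endpoints, fixed-size intervals and downloading take a few lines each. The proof of the main theorem does not depend on them.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:reactive} and~\ref{sec:proactive} treat the reactive and proactive halves. Section~\ref{sec:eval} compares our proof and statements with the original ones, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the appendices.

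\section{System Model}\label{sec:model}
\subsection{Server Module}
There are $M$ videos $V_1,\dots,V_M$ with a common length $L$ and a common constant bitrate $r$. Their popularities satisfy $p_1\ge\dots\ge p_M>0$ and $\sum_i p_i=1$. We identify each video with an interval $[0,L]$ of positions, and the library with the disjoint union of these intervals. All sets and functions are assumed measurable, and $|K|$ is the total length of $K$.

\subsection{Network Module}
The server multicasts uncoded video data without loss, at bandwidth efficiency $f_B$. We choose units with $r=f_B=1$. To recover the formulas of \cite{FCL}, replace each data size $l$ by $l/r$ and each bandwidth $b$ by $f_Bb/r$.

If position $x$ of a video is sent $N_x(T)$ times during $[0,T]$, the data sent for that video is $\int_0^L N_x(T)\,dx$. Its average bandwidth is
\begin{equation}\label{eq:bw}
\limsup_{T\to\infty}\frac1T\int_0^L \mathbb{E}\,N_x(T)\,dx .
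\end{equation}

\subsubsection{\textbf{Reactive System}}
The server sees the requests, and playback must begin immediately. The aim is to minimize the total average bandwidth.

\subsubsection{\textbf{Proactive System}}
Video $V_i$ is broadcast on a fixed schedule with bandwidth $b_i\ge0$, where $\sum_i b_i\le B$ and $B>0$. Its waiting time $d_i$ is the start-up delay guaranteed for every request time. The aim is to minimize $\sum_i p_id_i$.

\subsection{Client Module}
Every client caches the same subset $K$ of the library, with $|K|\le C$ and $0<C<ML$. The amounts $l_i$ cached from the videos form a \emph{cache allocation}, that is,
\begin{equation}\label{eq:cache}
0\le l_i\le L,\qquad \textstyle\sum_i l_i\le C .
\end{equation}
From the moment of its request, a client can record any number of streams. For each uncached position it watches, it thus has a \emph{window}: the closed interval from its request to the display of that position. A delivery mechanism is valid if each position is sent at least once in each of its windows.

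Requests for $V_i$ form a Poisson process of rate $\lambda_i=p_i\lambda>0$. Under the \emph{full access pattern}, clients watch whole videos. A request at time $t$ with waiting time $d$ then gives position $x$ the window $[t,\,t+d+x]$.

\section{VoD Delivery in the Reactive System}\label{sec:reactive}
In client caching enabled multicast patching (CCE-MP) \cite{FCL}, clients record everything they will need. The server sends a position only at a moment when some client must display it and does not have it.

\begin{proposition}\label{prop:mp}
Fix any cache content, any access pattern and any request sequence with finitely many requests in each bounded interval. Among valid mechanisms, CCE-MP minimizes $N_x(T)$ for every $x$ and $T$. In particular, it minimizes the average bandwidth.
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Full Access Pattern}
\subsubsection{\textbf{Average Bandwidth of CCE-MP}}
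Just after an uncached position $x$ of $V_i$ is sent, no client is waiting for it. The next request comes after an exponential time that is independent of the past, and $x$ is sent again $x$ time units later. The gaps between transmissions are therefore i.i.d.\ with mean $x+1/\lambda_i$.

The elementary renewal theorem \cite{Ross} states that $\mathbb{E}N(T)/T\to1/m$ for a counting process with i.i.d.\ positive gaps of mean $m$. Also $\mathbb{E}N_x(T)/T\le\lambda_i$, since each transmission is caused by a different request. By dominated convergence in (\ref{eq:bw}), the total average bandwidth is
\begin{equation}\label{eq:W}
W(K)=\int_{K^c}c ,
\end{equation}
where position $x$ of $V_i$ has \emph{cost} $c=1/(x+1/\lambda_i)$.

\subsubsection{\textbf{Cache Allocation}}
The cache should hold the most expensive positions. We state this in a form that also serves the proactive system, writing $y^+=\max(y,0)$.

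\begin{lemma}[Threshold rule]\label{lem:threshold}
Let $c\ge0$ be any cost function on the library, and define $W$ by (\ref{eq:W}).
\begin{enumerate}[a)]
\item Suppose $|K^*|=C$ and, for some finite $\theta\ge0$, we have $c\ge\theta$ on $K^*$ and $c\le\theta$ elsewhere. Then $K^*$ minimizes $W$ subject to $|K|\le C$.
\item Suppose $c=1/(x+a_i)$ on $V_i$, where $a_i\ge0$. Then the minimizer is unique up to null sets. It consists of the prefixes of lengths
\begin{equation}\label{eq:water}
l_i=\min\{(\beta-a_i)^+,L\},
\end{equation}
with $\beta>0$ chosen so that $\sum_i l_i=C$. In particular, (\ref{eq:water}) is the only cache allocation that maximizes $\prod_i(l_i+a_i)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{proposition}\label{prop:reactive}
Under the full access pattern, CCE-MP with the prefixes (\ref{eq:water}) for $a_i=1/\lambda_i$ is optimal among all cache contents and valid mechanisms. Its average bandwidth is
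\begin{equation*}
\sum_{i=1}^M\ln\frac{L+1/\lambda_i}{l_i+1/\lambda_i}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
By Proposition~\ref{prop:mp}, the least bandwidth with cache content $K$ is (\ref{eq:W}). Apply Lemma~\ref{lem:threshold}(b) and integrate.
\end{IEEEproof}

\subsection{Interval Access Patterns}
Under the next two patterns, a transmission of $x$ again leaves no client waiting for $x$. The gaps are i.i.d.\ as before, so (\ref{eq:W}) holds with a different cost.

\subsubsection{\textbf{Random Endpoints}}
Suppose each client starts at $0$ and stops at an independent uniform point. The requests that reach $x<L$ have rate $\lambda_i(L-x)/L$, so
\begin{equation*}
\frac1c=x+\frac{L}{\lambda_i(L-x)} .
\end{equation*}
This increases with $x$. Solving a quadratic shows that the positions with $1/c<\beta$ form the prefix of length
\begin{equation*}
l_i=\Bigg(\frac{\beta+L}{2}-\sqrt{\frac{(\beta-L)^2}{4}+\frac{L}{\lambda_i}}\Bigg)^{\!+}.
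\end{equation*}
Choose $\beta$ so that $\sum_i l_i=C$. These prefixes are optimal by Lemma~\ref{lem:threshold}(a).

\subsubsection{\textbf{Fixed-size Intervals}}
Suppose videos are cyclic and each client watches for a fixed duration from an independent uniform starting point. By symmetry, the cost is constant on each video. The constant is nondecreasing in $\lambda_i$ by Proposition~\ref{prop:mp}, because a schedule stays valid when the requests are thinned. By Lemma~\ref{lem:threshold}(a), it is optimal to cache $V_1,V_2,\dots$ in turn until the cache is full. This allocation is called \emph{Popular-Cache} in \cite{FCL}.

\section{VoD Delivery in the Proactive System}\label{sec:proactive}
We first find the least waiting time of one video, and then divide the two resources among the videos.

\subsection{Full Access Pattern}
\subsubsection{\textbf{CCE-GEBB Delivery Mechanism}}
Consider a video with bandwidth $b$, cache size $l$ and target waiting time $d$. Client caching enabled GEBB (CCE-GEBB) with $n$ subchannels caches the prefix $[0,l]$ and defines cut points $x_j$ by
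\begin{equation}\label{eq:cuts}
x_j+d=(l+d)(1+b/n)^j,\qquad 0\le j\le n .
\end{equation}
Subchannel $j$ repeats $[x_{j-1},x_j]\cap[0,L]$ at rate $b/n$.

\begin{proposition}\label{prop:gebb}
Over all cached sets of size $l$ and all schedules of bandwidth $b$, the infimum of the waiting time is the least $d\ge0$ such that
\begin{equation}\label{eq:single}
L+d\le e^{b}(l+d).
\end{equation}
CCE-GEBB attains it in the limit $n\to\infty$.
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Explicitly, this waiting time is
\begin{equation}\label{eq:delay}
d(b,l)=\Big(\frac{L-l}{e^{b}-1}-l\Big)^{+},
\end{equation}
read as $0$ if $l=L$, and as $\infty$ if $b=0$ and $l<L$.

\subsubsection{\textbf{Cache-bandwidth Allocation}}
We must minimize $\sum_i p_i\,d(b_i,l_i)$. By (\ref{eq:single}), waiting time $d_i$ requires exactly that $b_i\ge\ln\frac{L+d_i}{l_i+d_i}$. We can therefore eliminate the bandwidths, and the problem becomes
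\begin{align}
\min_{\mathbf{l},\,\mathbf{d}\ge0}\quad&\sum_{i=1}^M p_id_i\label{eq:problem}\\
\text{s.t.}\quad&\prod_{i=1}^M(L+d_i)\le e^{B}\prod_{i=1}^M(l_i+d_i)\ \text{ and (\ref{eq:cache})}.\label{eq:product}
\end{align}
The product on the right is the one in Lemma~\ref{lem:threshold}(b), with $a_i=d_i$. Fig.~\ref{fig:water} shows the resulting picture.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.05cm,y=0.62cm]
\foreach \idx/\lo/\ca in {1/0/1.2,2/0/1.2,3/0.6/0.6,4/1.6/0,5/2.1/0}{
  \fill[gray!50] (\idx-0.2,\lo) rectangle (\idx+0.2,\lo+\ca);
  \draw (\idx-0.2,\lo) rectangle (\idx+0.2,\lo+2.6);
  \node[below] at (\idx,0) {$V_{\idx}$};
}
\draw (0.4,0) -- (5.6,0);
\draw[->] (0.4,0) -- (0.4,4.9) node[left] {$x+d_i$};
\draw[dashed] (0.4,1.2) -- (5.6,1.2) node[right] {$\beta$};
\end{tikzpicture}
\caption{Shape of the proactive optimum, with $k=3$. Video $V_i$ occupies the heights $[d_i,d_i+L]$, a position at height $y$ costs $1/y$, and everything below $\beta$ is cached. If two raised bars reached below $\beta$, moving them apart would save bandwidth.}
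\label{fig:water}
\end{figure}

By Lemma~\ref{lem:threshold}(b) with all $a_i=0$, the point $\mathbf{d}=0$ is feasible exactly when $B\ge B_0:=M\ln(ML/C)$. In that case the even allocation $l_i=C/M$, $b_i=B/M$ is optimal. It remains to treat $B<B_0$.

\begin{proposition}\label{prop:structure}
Let $0<B<B_0$. An optimal allocation exists, and every optimal allocation uses all of the cache and bandwidth. After renumbering videos of equal popularity, it has an index $k$ such that
\begin{enumerate}[a)]
\item $d_i=0$ for $i<k$, and $0<d_k\le\dots\le d_M$;
\item $l_k<L$, and $l_i=0$ for $i>k$;
\item for $i<k$, we have $l_i=l_1>l_k$ and $b_i=\ln(L/l_1)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

This leaves one free parameter. For $s\in(C/M,\min(L,C)]$, put $k=\lfloor C/s\rfloor+1$ and define a \emph{candidate} allocation by
\begin{align}
\mathbf{l}&=(\underbrace{s,\dots,s}_{k-1},\ C\bmod s,\ 0,\dots,0),\label{eq:candl}\\
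b_i&=\begin{cases}\ln(L/s),&i<k,\\
\arcosh\big(1+\tfrac12\gamma p_i(L-l_i)\big),&i\ge k,\end{cases}\label{eq:candb}
\end{align}
where $\gamma>0$ is fixed by $\sum_i b_i=B$. The terms with $i\ge k$ increase continuously from $0$ to $\infty$ with $\gamma$. Hence $\gamma$ exists and is unique if $(k-1)\ln(L/s)<B$, and otherwise we discard $s$. If $C<L$, we add one more candidate, with $k=1$, $\mathbf{l}=(C,0,\dots,0)$ and bandwidths (\ref{eq:candb}).

\begin{proposition}[One-dimensional search]\label{prop:search}
Let $0<B<B_0$. Up to renumbering videos of equal popularity, every optimal allocation is a candidate. Minimizing $\sum_i p_i\,d(b_i,l_i)$ over the candidates therefore solves the allocation problem.
\end{proposition}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Formula (\ref{eq:candb}) agrees with \cite[Lemma~5]{FCL}, because $\arcosh(1+y/2)=\ln\big((2+y+\sqrt{y^2+4y})/2\big)$.

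\subsection{Other Access Patterns}
\subsubsection{\textbf{Random Endpoints}}
Here the objective in \cite{FCL} is $\sum_i p_i(1-l_i/L)\,d(b_i,l_i)$. Consider an optimum of positive value. Swapping the allocations of two videos shows that the zero-delay videos are the most popular ones, up to ties. They can spare no bandwidth, since a delayed video would gain from it. So each has $b_i=\ln(L/l_i)$, and their caches maximize $\prod l_i$ for their total. Their caches are therefore equal, and so are their bandwidths.

\subsubsection{\textbf{Downloading Demand}}
Here the objective is $\sum_i p_i(L-l_i)/b_i$, where fully cached videos contribute $0$. As in \cite{FCL}, the Cauchy--Schwarz inequality shows that the best $b_i$ are proportional to $\sqrt{p_i(L-l_i)}$, with value $\big(\sum_i\sqrt{p_i(L-l_i)}\big)^2/B$. The inner sum is concave and decreasing in $\mathbf{l}$. It is thus minimized at a vertex of $\{\mathbf{l}\in[0,L]^M:\sum_i l_i=C\}$. These vertices are the permutations of Popular-Cache, and by the rearrangement inequality Popular-Cache itself is optimal.

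\section{Evaluation}\label{sec:eval}
\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} lists the allocation steps of the two proofs, which is where the simplification lies. Two ingredients are retained from \cite{FCL}: the swap that orders the videos by popularity, and the equality of marginal gains behind (\ref{eq:candb}). We need the latter only as a necessary condition, so no convexity has to be checked.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Allocation steps in the two proofs}
\label{tab:compare}
\centering
\begin{tabular}{|p{2.3cm}|p{2.9cm}|p{2.1cm}|}
\hline
\textbf{Step}&\textbf{Proof in \cite{FCL}}&\textbf{This paper}\\ \hline
Reactive cache&Convex program, KKT conditions (App.~C)&Lemma~\ref{lem:threshold}\\ \hline
Equal shares at zero delay&Two convex programs (App.~E)&Lemma~\ref{lem:threshold} again\\ \hline
At most one delayed video has cache&Fractional knapsack (App.~E)&Inequality (\ref{eq:spread})\\ \hline
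Bandwidth of delayed videos&Convex program, KKT conditions (App.~F)&One derivative\\ \hline
\end{tabular}
\end{table}

The shorter proof also supplies two facts that the search in \cite{FCL} uses without proof. One is $l_k<l_1$, which is needed to write $l_k=C\bmod l_1$. The other is that the structure persists when no delayed video holds cache.

\subsection{Comparison of the Statements}
We read ``$V_1$ to $V_k$'' in \cite[Proposition~4]{FCL} as $V_1$ to $V_{k-1}$, and $\arg\max$ in \cite[Lemma~5]{FCL} as $\arg\min$. Apart from these misprints and the handling of ties, our statements differ from the original at the two ends of the search interval.

\textbf{Lower end}: The interval in \cite{FCL} begins at $L/M$, which makes it empty when $C<L/M$. Ours begins at $C/M$, and is contained in the original one whenever $C\ge L$.

\textbf{Upper end}: At $l_1=C$, only the candidate with $k=1$ is tried in \cite{FCL}. The one with $k=2$ is needed too. Take $M=L=2$, $C=1$, $B=\ln3$ and $\mathbf{p}=(0.9,0.1)$. The candidates with $k=2$ have $2/3<s\le1$ and $d_1=0$, so (\ref{eq:product}) reads
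\begin{equation*}
(3s-2)(d_2-4)\ge3(1-s)(4-s).
\end{equation*}
Thus $d_2>4$ for $s<1$, while $s=1$ gives $\mathbf{b}=(\ln2,\ln\frac32)$ and $d_2=4$. At this point the quantities $p_i(L-l_i)/(2\cosh b_i-2)$ are $1.8$ and $1.2$. The candidate with $k=1$ makes them equal, so it has $b_2<\ln\frac32$ and $d_2>4$. The only optimum is therefore the candidate with $s=C$ and $k=2$.

\section{Conclusion}\label{sec:conclusion}
In the uncoded, common-cache model of \cite{FCL} with full access, the reactive and proactive systems have the same cache problem. The waiting time in one plays the role of the mean time between requests in the other. One threshold rule solves this problem, and an exchange between two delayed videos then leads to the one-dimensional search.

\appendices
\section*{Appendix A: Proof of Proposition~\ref{prop:mp}}
Let CCE-MP send position $x$ at times $\tau_1<\tau_2<\cdots$. For each $m$, choose a client that causes the $m$-th transmission. Its window ends at $\tau_m$. For $m>1$ the window begins after $\tau_{m-1}$, since otherwise the client would have recorded $x$ at that time. These windows are therefore disjoint, and every valid mechanism sends $x$ in each of them. It thus sends $x$ at least $m$ times by time $\tau_m$.\hfill$\blacksquare$

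\section*{Appendix B: Proof of Lemma~\ref{lem:threshold}}
a) The value $W(K^*)$ is finite, and for $|K|\le C$,
\begin{align*}
W(K)-W(K^*)&=\int_{K^*\setminus K}c-\int_{K\setminus K^*}c\\
&\ge\theta\,(|K^*|-|K|)\ge0 .
\end{align*}

b) The positions with $x+a_i<\beta$ form the prefixes (\ref{eq:water}). Their total length grows continuously from $0$ to $ML$ with $\beta$, so it equals $C$ for some $\beta>0$. Take this set as $K^*$, with $\theta=1/\beta$. Since $c>\theta$ on $K^*$, equality above forces $|K^*\setminus K|=0$, and then $|K|\le C$ gives $K=K^*$ up to a null set. Finally, prefixes of any lengths $l_i$ have $W=\sum_i\ln\frac{L+a_i}{l_i+a_i}$, which gives the last assertion.\hfill$\blacksquare$

\section*{Appendix C: Proof of Proposition~\ref{prop:gebb}}
The case $l=L$ is trivial, so let $l<L$. With waiting time $d$, each uncached position $x>0$ is sent in every time interval of length $x+d$. Counting disjoint intervals gives $N_x(T)\ge T/(x+d)-1$. Insert this in (\ref{eq:bw}). Since the uncached set has length $L-l$ and $1/(x+d)$ decreases in $x$,
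\begin{equation*}
b\ge\int_l^L\frac{dx}{x+d}=\ln\frac{L+d}{l+d},
\end{equation*}
which is (\ref{eq:single}).

Conversely, (\ref{eq:cuts}) gives $x_j-x_{j-1}=(x_{j-1}+d)\,b/n$. So subchannel $j$ has period at most $x_{j-1}+d$, and it meets every window of every position it carries. CCE-GEBB is therefore valid once $x_n\ge L$, that is, once $L+d\le(1+b/n)^n(l+d)$. Any $d$ above the least solution of (\ref{eq:single}) satisfies (\ref{eq:single}) strictly, and so meets this condition for large $n$.\hfill$\blacksquare$

\section*{Appendix D: Proof of Proposition~\ref{prop:structure}}
The feasible set of (\ref{eq:problem}) is closed. It is nonempty, as (\ref{eq:product}) holds when all $d_i$ are large. Since all $p_i>0$, the sublevel sets are bounded, so an optimum exists. Its value is positive because $B<B_0$. Consequently,
\begin{equation}
\text{every optimal $(\mathbf{l},\mathbf{d})$ has equality in (\ref{eq:product}),}\tag{$*$}
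\end{equation}
since otherwise a positive $d_i$ could be lowered. Fix an optimal allocation. By $(*)$, it has $\sum_i b_i=B$ and $b_i=\ln\frac{L+d_i}{l_i+d_i}$ for all $i$.

a) If $p_i>p_j$ and $d_i>d_j$, swapping $(l_i,d_i)$ with $(l_j,d_j)$ lowers the objective. So $d_1\le\dots\le d_M$ after renumbering ties. Let $k$ be the first index with $d_k>0$.

b) If $l_k=L$, then $d_k$ cancels from (\ref{eq:product}) and could be set to $0$. Hence $l_k<L$. Suppose $l_j>0$ for some $j>k$. For small $\varepsilon>0$, replace $(l_k,d_k)$ and $(l_j,d_j)$ by
\begin{equation*}
(l_k+\varepsilon,\ d_k-\varepsilon)\quad\text{and}\quad(l_j-\varepsilon,\ d_j+\varepsilon).
\end{equation*}
This preserves (\ref{eq:cache}) and the right side of (\ref{eq:product}). The objective does not increase, as $p_k\ge p_j$. The left side of (\ref{eq:product}) decreases, because $d_k\le d_j$ gives
\begin{equation}\label{eq:spread}
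(L+d_k-\varepsilon)(L+d_j+\varepsilon)<(L+d_k)(L+d_j).
\end{equation}
The new point is optimal and contradicts $(*)$.

c) The allocation $\mathbf{l}$ maximizes $\prod_i(l_i+d_i)$ for the given $\mathbf{d}$, since a larger product would again contradict $(*)$. By Lemma~\ref{lem:threshold}(b), we have $\sum_i l_i=C$ and $l_i=\min\{(\beta-d_i)^+,L\}$ for some $\beta>0$. For $i<k$ this gives $l_i=\min(\beta,L)$, and hence $b_i=\ln(L/l_1)$. Finally, $l_k<\beta$ because $d_k>0$, and $l_k<L$ by (b).\hfill$\blacksquare$

\section*{Appendix E: Proof of Proposition~\ref{prop:search}}
Take an optimal allocation and its index $k$ from Proposition~\ref{prop:structure}. If $k=1$, then $\mathbf{l}=(C,0,\dots,0)$ and $C<L$. If $k>1$, put $s=l_1$, so that $C=(k-1)s+l_k$ with $0\le l_k<s$. This gives $k=\lfloor C/s\rfloor+1$, the range $C/M<s\le\min(L,C)$, and (\ref{eq:candl}). The first line of (\ref{eq:candb}) is Proposition~\ref{prop:structure}(c).

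For $i\ge k$ we have $0<d_i<\infty$, and hence $b_i>0$. By (\ref{eq:delay}),
\begin{equation*}
-p_i\,\frac{\partial d}{\partial b}(b_i,l_i)=\frac{p_i(L-l_i)}{2\cosh b_i-2}.
\end{equation*}
A little bandwidth can be moved in either direction between any two of these videos. At an optimum these quantities therefore share one value $1/\gamma>0$, which is the second line of (\ref{eq:candb}). So the optimum is a candidate. Since every candidate is feasible, the best candidate is optimal.\hfill$\blacksquare$

\end{document}
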